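# Language and Trace Preservation Are Undecidable for Parametric Timed Automata with Two Clocks and One Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a parametric timed automaton (PTA) and a reference valuation, the language-preservation problem asks whether a second valuation yields the same untimed words. Trace preservation is the same question for traces. André, Lime and Markey proved both problems undecidable, using four parametric clocks for languages and unboundedly many clocks for traces. We show that one parameter and two clocks, only one of them parametric, suffice for both, in discrete or continuous time. With a rational parameter and continuous time, the robust versions are $\Sigma^0_2$-complete for the same class. Two clocks are optimal: we prove decidability for all one-clock PTA, in continuous time and in discrete time with integer parameters.

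We also prove undecidability for nondeterministic U-PTA and L-PTA. For the two basic problems one parameter suffices, provided deadlocked runs count, as in the original definition. For the robust problems two rational parameters suffice. Finally, all four problems are undecidable for deterministic two-clock PTA with sufficiently many parameters.

## 1. Introduction

**Parametric Timed Automata.** Timed automata [AD94] describe real-time systems by comparing clocks with constants. Parametric timed automata (PTA) [AHV93] leave some of these constants unspecified. The most studied question is whether a location is reachable for some valuation of the parameters.

With integer parameters, this question is decidable for one parametric clock [AHV93, BBLS15]. In discrete time it is also decidable for two parametric clocks and one parameter [BO14, GH21]. It is undecidable for three clocks and one parameter [Mil00, BBLS15] and, by a recent result of Tan and Wang [TW26], for two clocks and two parameters. It is decidable with any number of clocks for L/U-PTA, in which no parameter is both a lower and an upper bound [HRSV02]. This class contains U-PTA (upper bounds only) and L-PTA (lower bounds only), although nested TCTL properties are undecidable already for U-PTA [ALR18].

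**Preservation Problems.** A designer who knows one satisfactory valuation may ask whether it can be changed without affecting the untimed behaviour. André, Lime and Markey [ALM20], extending [AM15], formalised this as the *language-preservation* and *trace-preservation* problems. The *robust* versions ask for a whole segment of suitable valuations.

Their main theorem [ALM20, Theorem 3.1] states that language preservation is undecidable with one parameter. Its proof uses four parametric clocks. Their two proofs for traces both need unboundedly many clocks. They also obtain undecidability for L/U-PTA with one parameter of each kind, and decidability for deterministic one-clock PTA. André and Lin [AL18] transferred the undecidability of language preservation to parametric event-recording automata.

The following cases are left open in [ALM20]:

- three parametric clocks with integer parameters;
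- traces with boundedly many clocks and no diagonal constraints;
- one parametric clock together with non-parametric clocks;
- general U-PTA and L-PTA;
- traces of parametric event-recording automata.

**Our Contributions.** We prove undecidability in each of these cases. The main result is that language and trace preservation are undecidable with *one parameter, one parametric clock and one non-parametric clock* (Theorem 3.1). For integer parameters, reachability is decidable in this class, so the earlier method of reducing from reachability cannot apply. In our construction no single run simulates a machine. The untimed word describes a computation, and each run checks one bit of it.

With a rational parameter and continuous time, the same construction shows that the robust problems are $\Sigma^0_2$-complete (Theorem 3.5). Hence neither their positive nor their negative instances can be enumerated.

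We then turn to subclasses.

- With one clock, the problems are decidable without any determinism assumption (Theorem 4.1). The main result therefore uses the least possible number of clocks.
- For nondeterministic U-PTA and L-PTA with one parameter, language preservation is undecidable with two clocks, and trace preservation with three (Theorem 4.2). This uses the fact that deadlocked runs contribute to the language.
- With three clocks and two rational parameters, all four problems are undecidable for U-PTA and L-PTA, even without deadlocks (Theorem 4.5).
- All four problems are undecidable for deterministic two-clock PTA with a fixed, sufficiently large number of parameters (Theorem 4.6). The result for event-recording automata follows.

**Outline.** Section 2 fixes the definitions. Section 3 treats two clocks and one parameter. Section 4 deals with the subclasses, and Section 5 summarises the results.

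## 2. Definitions

### 2.1. Syntax and Semantics

We use the model of [ALM20]. A *constraint* is a conjunction of atoms $x\bowtie c$, $x\bowtie p+c$ and $p\bowtie c$, where $x$ is a clock, $p$ is a parameter, $c\in\mathbb Z$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. There are no diagonal constraints.

A PTA $\mathcal A$ has finitely many locations, one of them initial, and each carrying a constraint called its invariant. It has finitely many edges, each with a source, a target, a label, a constraint called its guard, and a set of clocks to reset. All the automata we construct have trivial invariants.

A clock is *parametric* if it is compared with a parameter somewhere. In a *U-PTA*, parameters occur only in atoms $x<p+c$ and $x\le p+c$. In an *L-PTA*, they occur only in atoms $x>p+c$ and $x\ge p+c$. A PTA is *deterministic* if no two edges share both source and label. We call it *location-deterministic* if edges sharing source and label also share their target.

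A valuation $v$ gives each parameter a nonnegative rational value and defines a timed automaton $v(\mathcal A)$. A configuration consists of a location and clock values satisfying its invariant. Initially all clocks are $0$. A transition lets a delay $d\ge0$ elapse, takes an edge whose guard then holds, and applies its resets. A configuration with no outgoing transition is a *deadlock*. A *run* is a sequence of transitions from the initial configuration that is infinite or ends in a deadlock.

The language $\mathrm{Lang}(v(\mathcal A))$ is the set of label sequences of runs. The set $\mathrm{Traces}(v(\mathcal A))$ records the locations as well as the labels. A finite word is a *control word* if it labels a path from the initial location in the graph of $\mathcal A$. It is *readable* under $v$ if it labels a sequence of transitions from the initial configuration.

By default, time is continuous and parameters are rational. In *discrete time*, delays are integers.

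### 2.2. Problems

**Definition 2.1.** Given $\mathcal A$ and a reference valuation $v$, let
$$\mathrm{Pres}(\mathcal A,v)=\{v' : \mathrm{Lang}(v'(\mathcal A))=\mathrm{Lang}(v(\mathcal A))\}.$$
The *language-preservation problem* asks whether this set contains some $v'\neq v$. Its *robust* version asks whether, for some $v'\ne v$, it contains all valuations on the segment from $v$ to $v'$. The two *trace-preservation* problems are obtained by replacing $\mathrm{Lang}$ with $\mathrm{Traces}$.

We consider the robust problems only in the default setting.

**Lemma 2.2.** *Language and trace preservation are in $\Sigma^0_1$. Their robust versions are in $\Sigma^0_2$.*

*Proof.* The region automaton of $v(\mathcal A)$ is finite, computable, and bisimilar to $v(\mathcal A)$ when delays are ignored [AD94]. So the finite words of the language form an effectively regular set, and its infinite words form an effectively $\omega$-regular set. The same holds for traces. Equality for two given valuations is therefore decidable. It remains to quantify existentially over $v'$ and, in the robust case, universally over the rational points of the segment. ∎

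The *completion* $\mathcal A^\bot$ of $\mathcal A$ has one new location. Every location, including the new one, has an unguarded edge to it with a fresh label $\bot$. Completion removes all deadlocks and preserves each subclass defined above.

**Lemma 2.3.**

1. *For a location-deterministic PTA, two valuations give the same language if, and only if, they give the same traces.*
2. *Two valuations give the same language in $\mathcal A^\bot$ if, and only if, they give the same readable words in $\mathcal A$.*

*Proof.* For (1), a word determines its sequence of locations, independently of the valuation.

For (2), a word $w$ is readable in $v(\mathcal A)$ exactly when $w\bot^\omega\in\mathrm{Lang}(v(\mathcal A^\bot))$. The other words of this language are infinite and avoid $\bot$. By König's lemma in the region automaton, they are exactly the infinite words whose finite prefixes are all readable in $v(\mathcal A)$. ∎

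Consequently, every hardness result that we prove through completion also holds if the language is defined as the set of finite readable words.

### 2.3. Counter Machines

A two-counter machine $\mathcal M$ has an initial state $s_0$ and transitions $(s,\mathit{op},s')$, where $\mathit{op}$ is $\mathsf{inc}_j$, $\mathsf{dec}_j$ or $\mathsf{zero}_j$ with $j\in\{1,2\}$. Operation $\mathsf{dec}_j$ requires counter $j$ to be positive, and $\mathsf{zero}_j$ requires it to be zero. Each state has either one outgoing increment, or one outgoing pair $\mathsf{dec}_j,\mathsf{zero}_j$, or no outgoing transition.

We write $H\in\mathbb N\cup\{\infty\}$ for the length of the unique maximal computation from zero counters. Deciding whether $H<\infty$ is $\Sigma^0_1$-complete [Min67].

## 3. Undecidability with Two Clocks and One Parameter

### 3.1. Undecidability of Language and Trace Preservation

**Theorem 3.1.** *Language preservation and trace preservation are $\Sigma^0_1$-complete for PTA with one parameter $p$ and two clocks, only one of which is parametric. This holds in discrete and in continuous time, with $p$ integer or rational. It holds even without invariants or deadlocks, and when clocks are compared only with $0$, $1$ and $p$.*

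We follow the classical idea of Meyer and Stockmeyer [MS72]: an error in a computation is found by guessing two letters that lie one configuration apart. Two obstacles arise here. Locations appear in traces, so they cannot store the guess. Moreover, one clock is needed to count letters, so the other can remember a position but not the letter written there.

We therefore first express the correctness of a computation as one inclusion $S+n\subseteq C$ between sets of positions. We then test this inclusion with two clocks.

#### From computations to two-track words

Let $\mathcal B$ be a linear bounded automaton, that is, a Turing machine confined to the cells of its input. Let
$$\Lambda=\{m\ge1 : \mathcal B\text{ accepts some input of length }m\}.$$

Write a configuration on $m$ cells as a word of length $m$, with the state stored in the scanned cell and with flags on the two end cells. Call such words *rows*. The last letter of a row is its only letter with the right-end flag. The initial rows and the accepting rows form regular sets. The one-step relation $\to$ preserves length, and is recognised by a finite automaton reading two rows in parallel.

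For words $u,u'$ of equal length, let $\binom{u}{u'}$ be the word with upper track $u$ and lower track $u'$. Let $\square$ be a new blank letter. Define $K_0$ as the set of words
$$\binom{u_0}{\square^{|u_0|}}\binom{u_1}{u'_0}\binom{u_2}{u'_1}\cdots\binom{u_h}{u'_{h-1}}\binom{\square^{|u'_h|}}{u'_h}\qquad(h\ge0),$$
where $u_0$ is an initial row, $u'_i\to u_{i+1}$ for all $i<h$, and $u'_h$ is an accepting row. In addition, the first non-blank letter of each track is underlined. No relation between $u_i$ and $u'_i$ is required, so $K_0$ is effectively regular.

Number the columns of such a word from $0$. Let $a_i$ and $b_i$ be the upper and lower letters of column $i$, including any underlining. The word is *$m$-consistent* if, whenever $a_i\ne\square$, column $i+m$ exists and $b_{i+m}=a_i$.

**Lemma 3.2.** *For $m\ge0$, the set $K_0$ contains an $m$-consistent word if, and only if, $m\in\Lambda$.*

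*Proof.* An accepting computation $u_0\to\dots\to u_h$ on $m$ cells gives an $m$-consistent word, by taking $u'_i=u_i$.

Conversely, consider an $m$-consistent word. The underlined letters force $m=|u_0|$. Suppose that $u_0,\dots,u_i$ have length $m$. Then $u_i$ starts in column $im$, and $u'_i$ starts in column $(i+1)m$. By consistency, the lower track from column $(i+1)m$ begins with a copy of $u_i$. A row ends at its first right-end flag, so $u'_i=u_i$. If $i<h$, it follows that $|u_{i+1}|=|u'_i|=m$.

By induction, $u_0\to\dots\to u_h$ is an accepting computation on $m$ cells. ∎

#### From two-track words to sets of positions

Consider words $w$ over $\{0,1\}^2$, with positions $1,\dots,|w|$. A letter is *launching* if its first bit is $1$, and *closed* if its second bit is $1$. Let $S(w)$ consist of $0$ and the positions of launching letters. Let $C(w)$ be the set of positions of closed letters.

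Identify the non-blank track letters, underlined or not, with $1,\dots,g$, and put $N=2g+1$. Given a word of $K_0$ with $k$ columns and an *offset* $r\in\{0,\dots,N-1\}$, its *code* is the word $w$ of length $N(k+1)$ with
$$S(w)=\bigcup_{a_i\ne\square}\{Ni,\ Ni+a_i\},\qquad C(w)=\bigcup_{b_j\ne\square}\{Nj+r,\ Nj+r+b_j\}.$$
This is well defined because $a_0\ne\square$ and $b_0=\square$.

Let $K$ consist of all codes, together with the extra word $(0,1)^{N-1}$. For each offset, coding is a finite-state transduction, so $K$ is effectively regular. The non-blank upper letters occupy an initial segment of the columns. Hence, for every $w\in K$, consecutive elements of $S(w)$ differ by less than $N$.

**Lemma 3.3.** *Let $n\ge1$. Some $w\in K$ satisfies $S(w)+n\subseteq C(w)$ if, and only if, $\lfloor n/N\rfloor\in\Lambda\cup\{0\}$.*

*Proof.* The extra word satisfies the inclusion exactly when $n<N$. If $n=Nm+r$ with $m\in\Lambda$ and $0\le r<N$, take an $m$-consistent word from Lemma 3.2. Its code with offset $r$ satisfies the inclusion.

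Conversely, suppose that a code with offset $r$ satisfies the inclusion, and let $a_i\neq\square$. Then $Ni+n$ and $Ni+n+a_i$ are distinct elements of $C(w)$ at distance at most $g$. Elements of $C(w)$ that come from different columns are at distance at least $N-g>g$. So both come from a single column $j$, which gives
$$n=N(j-i)+r\qquad\text{and}\qquad b_j=a_i.$$
Thus $j-i=\lfloor n/N\rfloor$. The encoded word is therefore $\lfloor n/N\rfloor$-consistent, and Lemma 3.2 applies. ∎

#### Testing the inclusion with two clocks

Let $\mathcal D$ be a deterministic, partial finite automaton whose paths from the initial state spell exactly the prefixes of words of $K$. We may assume that its initial state has no incoming transition.

Let $(\alpha,\beta)$ be either $(1,p)$ or $(p,1)$. The PTA $\mathcal A_{\alpha,\beta}$ has clocks $x,y$, and its locations are the states of $\mathcal D$. Each transition of $\mathcal D$ gives the following edges, all with the source, label and target of that transition.

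| Edge | Present when the label is | Guard | Resets |
|---|---|---|---|
| E1 | arbitrary | $y=\alpha\wedge x<\beta$ | $y$ |
| E2 | not closed | $y=\alpha$ | $y$ |
| E3 | launching | $y=\alpha$ | $x,y$ |
| E4 | arbitrary | $y=0\wedge x\ge\beta$ | none |

This PTA is location-deterministic and has one parametric clock. Intuitively, $x$ measures the distance from a launching position chosen by the run. It can cross the threshold $\beta$ only on a letter that is not closed. Once it has done so, E4 reads every continuation.

**Lemma 3.4.** *Let $p>0$, $n=\lceil\beta/\alpha\rceil$ and $w\in K$.*

1. *If $S(w)+n\subseteq C(w)$, then $w$ is not readable.*
2. *If $S(w)+n\not\subseteq C(w)$ and $n\ge N$, then $w$ is readable.*

*Proof.* For an integer $k$, the inequality $k\alpha<\beta$ is equivalent to $k<n$.

(1) Suppose that some sequence of transitions reads $w$. We claim that after $j$ letters,
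$$y=0\quad\text{and}\quad x=(j-i)\alpha\quad\text{for some }i\in S(w)\text{ with }0\le j-i<n.$$
This holds for $j=0$. Assume that it holds for $j<|w|$. Then E4 is disabled, and there are three cases.

- Edge E1 keeps $i$, and its guard gives $j+1-i<n$.
- Edge E2 keeps $i$ and requires $j+1\notin C(w)$. Since $i+n\in C(w)$, we again have $j+1-i<n$.
- Edge E3 establishes the claim with $i=j+1$.

For $j=|w|$, the claim gives $i+n>|w|$. This contradicts $i+n\in C(w)$.

(2) Choose $i\in S(w)$ with $i+n\notin C(w)$. Use E3 at the launching positions up to and including $i$. Use E1 at all other positions before $i+n$. The guard of E1 holds before $i$ because the gaps in $S(w)$ are smaller than $N\le n$. It holds after $i$ because fewer than $n$ letters have been read since $i$.

If position $i+n$ exists, it is not closed, so we can use E2 there. Then $y=0$ and $x=n\alpha\ge\beta$, and E4 reads the rest of $w$. ∎

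*Proof of Theorem 3.1.* When $p=0$, every control word is readable in zero time: use E4 in $\mathcal A_{1,p}$, and E1 in $\mathcal A_{p,1}$. So a value $p>0$ has the same readable words as $0$ exactly when all words of $K$ are readable. Lemmas 2.3, 3.3 and 3.4 give
$$\mathrm{Pres}(\mathcal A^\bot_{\alpha,\beta},0)=\{0\}\cup\Bigl\{p>0 : \bigl\lfloor\lceil\beta/\alpha\rceil/N\bigr\rfloor\notin\Lambda\cup\{0\}\Bigr\}.\tag{1}$$
The same set describes trace preservation.

Given a two-counter machine $\mathcal M$, let $\mathcal B$ accept an input of length $m$ exactly when $\mathcal M$ can perform $m$ steps. This can be checked on $m$ cells with several tracks, because the counters do not exceed $m$. Then $\Lambda=\{m\geq 1: m\le H\}$, and (1) becomes
$$\mathrm{Pres}(\mathcal A^\bot_{1,p},0)=\{0\}\cup\{p:\lceil p\rceil\ge N(H+1)\}.$$
This set is $\{0\}$ if $H=\infty$, and it contains a positive integer otherwise.

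All delays in $\mathcal A_{1,p}$ are $0$ or $1$, so the argument also applies in discrete time. Lemma 2.2 gives the upper bound. ∎

### 3.2. Undecidability of the Robust Problems

**Theorem 3.5.** *Robust language preservation and robust trace preservation are $\Sigma^0_2$-complete for PTA with one rational parameter and two clocks, only one of which is parametric. In continuous time, restricting this parameter to $[0,1]$ leaves the robust problems $\Sigma^0_2$-complete and the non-robust problems $\Sigma^0_1$-complete.*

*Proof.* We use $\mathcal A^\bot_{p,1}$. As $p$ ranges over the rationals in $(0,\varepsilon]$, with $\varepsilon$ rational, $\lceil1/p\rceil$ ranges over all integers from $\lceil1/\varepsilon\rceil$ on. So (1) gives two equivalences:

- (a) Some $p\in(0,1]$ preserves the language and the traces if, and only if, $\Lambda$ omits a positive integer.
- (b) Some interval $[0,\varepsilon]$ with $0<\varepsilon\le1$ preserves them if, and only if, $\Lambda$ is finite.

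The condition in (a) is $\Sigma^0_1$-hard, as shown above.

For (b), it is $\Sigma^0_2$-complete to decide whether a deterministic Turing machine halts on only finitely many inputs [Soa87]. Given such a machine, let $\mathcal B$ accept the canonical encodings of its halting computations. There is one such word for each halting input. Hence $\Lambda$ is finite exactly when there are finitely many halting inputs. Lemma 2.2 gives the upper bounds. ∎

## 4. Results for Subclasses of PTA

### 4.1. Decidability for 1-Clock PTA

The following result is proved in [ALM20] for deterministic automata. The general case follows from the coarse regions that suffice for one clock [LMS04].

**Theorem 4.1.** *For one-clock PTA, the valuations preserving the language, or the traces, form a computable finite union of polyhedra. This holds in continuous time with integer or rational parameters, and in discrete time with integer parameters. Language and trace preservation are decidable in these settings, and the robust problems are decidable in the default setting.*

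*Proof.* Let $T$ consist of $0$ and all terms with which the clock is compared. The *type* of a valuation records the order and equalities between the terms of $T$, and the order between $p$ and $c$ for each atom $p\bowtie c$. In discrete time it also records whether $t+1<t'$, for all $t,t'\in T$. There are finitely many types. Each is a convex polyhedron defined by strict and non-strict inequalities.

Fix a valuation. The nonnegative values of the terms divide the time domain into points and open intervals. Call the nonempty pieces *cells*. Guards and invariants have a constant truth value on each cell. From any point of a cell, delays reach exactly that cell and all later ones. A reset leads to the cell $\{0\}$.

So pairs of a location and a cell form a finite automaton that is bisimilar to the timed automaton when delays are ignored. This finite automaton depends only on the type. Hence the language and the traces, including the finite ones, depend only on the type.

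Choose one valuation of each nonempty type and compare it with the reference valuation $v$, as in Lemma 2.2. This computes the preserving set, and linear arithmetic decides whether it differs from $\{v\}$.

Finally, a preserving segment exists exactly when $v$ lies in the closure of a preserving type $\Pi$ that contains some $v'\neq v$. Indeed, in that case the segment $(v,v']$ lies in $\Pi$. Conversely, a preserving segment contains a sequence of points of one type, distinct from $v$, that converges to $v$. This condition is decidable by linear programming. ∎

### 4.2. Undecidability for 1-Parameter U-PTA and L-PTA

**Theorem 4.2.** *For U-PTA, and likewise for L-PTA, with one parameter and one parametric clock:*

1. *language preservation is $\Sigma^0_1$-complete with two clocks in total;*
2. *trace preservation is $\Sigma^0_1$-complete with three clocks in total.*

*This holds in discrete and in continuous time, with an integer or rational parameter. The only parametric atom needed is $x<p$ for U-PTA, and $x\ge p$ for L-PTA.*

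We detect errors in a counter computation by a change of weight, as Almagor, Boker and Kupferman do for weighted automata [ABK22]. A related argument, in which an unknown parameter bounds the length of the computation, is used for one-counter nets in [ABHT20]. Here weights become delays. A guard compares the total delay with $p$ in one direction, and a deadlock provides the other direction.

Fix a two-counter machine $\mathcal M$. A *path* is a sequence of its transitions that is consecutive in the control graph and starts in $s_0$. Let $\Delta_j(w)$ be the number of increments of counter $j$ in $w$ minus the number of decrements.

A finite path is *valid* if, for both $j$, each prefix $u$ satisfies $\Delta_j(u)\ge0$, with equality when $u$ ends in $\mathsf{zero}_j$. The valid paths are the finite prefixes of the computation of $\mathcal M$. So there is a valid path of length $k$ exactly when $k\le H$.

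We use six *modes*: $1^+,1^-,2^+,2^-,\mathsf{done},\mathsf{len}$. On a transition $t$ of $\mathcal M$, the following weighted *moves* are allowed:

- $j^+\to j^+$ and $j^+\to\mathsf{done}$, with weight $\Delta_j(t)$;
- $j^-\to j^-$, with weight $-\Delta_j(t)$;
- $j^-\to\mathsf{done}$, with weight $0$, if the operation of $t$ is $\mathsf{zero}_j$;
- $\mathsf{done}\to\mathsf{done}$ and $\mathsf{len}\to\mathsf{len}$, with weight $0$.

Let $W(w)$ be the set of total weights of move sequences on $w$ that start in any mode and end in $\mathsf{done}$. To treat both classes together, put
$$(\sigma,\ \varphi(x),\ d_0,\ d_1)=\begin{cases}(+1,\ x<p,\ 1,\ 0)&\text{for U-PTA},\\ (-1,\ x\ge p,\ 0,\ 1)&\text{for L-PTA}.\end{cases}$$
For $k\in\mathbb N$, say that $(w,k)$ is *reported* if $\varphi(k+\sigma\delta+d_0)$ holds for some $\delta\in W(w)$, or if $\varphi(k+d_1)$ fails.

**Lemma 4.3.** *The pair $(w,k)$ is not reported if, and only if, $w$ is valid and $k<p\le k+1$.*

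*Proof.* The set $W(w)$ consists of $0$, the numbers $\Delta_j(u)$ for prefixes $u$ of $w$, and the numbers $-\Delta_j(u)$ for prefixes ending in $\mathsf{zero}_j$. So its minimum $\mu$ is $0$ if $w$ is valid, and is at most $-1$ otherwise.

For U-PTA, the pair is not reported exactly when $k<p\le k+1+\mu$. For L-PTA, the condition is $k-\mu<p\le k+1$. Both conditions are unsatisfiable if $\mu\le-1$. Both read $k<p\le k+1$ if $\mu=0$. ∎

*Proof of Theorem 4.2(1).* The locations are $\mathsf{init}$, $\mathsf{test}$, $\mathsf{go}$, $\mathsf{stop}$, and the pairs $(s,m)$ of a state and a mode. Every edge resets $y$, and no edge resets $x$. In the table below, the second line is repeated for every transition $t$ from $s$ to $s'$ and every move $m\to m'$ of weight $\delta$ on $t$.

| Source | Label | Guard | Target |
|---|---|---|---|
| $\mathsf{init}$ | $\mathsf{start}$ | $y=0$ | $(s_0,m)$, for every $m$ |
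| $(s,m)$ | $t$ | $y=1+\sigma\delta$ | $(s',m')$ |
| $(s,\mathsf{done})$ | $\mathsf{end}$ | $y=d_0\wedge\varphi(x)$ | $\mathsf{stop}$ |
| $(s,\mathsf{len})$ | $\mathsf{end}$ | $y=d_1$ | $\mathsf{test}$ |
| $(s,m)$ | $\mathsf{end}$ | $y=0$ | $\mathsf{go}$ |
| $\mathsf{test}$ | $\mathsf{ok}$ | $y=0\wedge\varphi(x)$ | $\mathsf{stop}$ |
| $\mathsf{go}$ | $\mathsf{ok}$ | $y=0$ | $\mathsf{stop}$ |

The reachable deadlocks are the configurations in $\mathsf{stop}$, and those in $\mathsf{test}$ where $\varphi(x)$ fails. After reading $\mathsf{start}\,w$ with total weight $\delta$, we have $x=|w|+\sigma\delta$. In mode $\mathsf{len}$ the total weight is $0$. Thus the language consists of:

- the words $\mathsf{start}\,\pi$, for all infinite paths $\pi$;
- the words $\mathsf{start}\,w\,\mathsf{end}\,\mathsf{ok}$, for all finite paths $w$;
- the words $\mathsf{start}\,w\,\mathsf{end}$ such that $(w,|w|)$ is reported.

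Only the third family depends on $p$. By Lemma 4.3, it omits no path when $p=0$. For $p>0$ it omits a path exactly when $\lceil p\rceil-1\le H$. So the values preserving the language of $p=0$ are
$$\{0\}\cup\{p : p>H+1\}.$$
This set contains a nonzero value, and then an integer one, exactly when $\mathcal M$ halts. All delays are integers, and Lemma 2.2 gives the upper bound. ∎

*Proof of Theorem 4.2(2).* We store the mode in a third clock $z$. Identify the six modes with $3,6,\dots,18$. The locations are $\mathsf{init}$, $\mathsf{stop}$, the states $s$ of $\mathcal M$, one location $\ell_t$ for each transition $t$, and locations $f_r$ for $0\le r<19$.

In the table below, $t$ is a transition from $s$ to $s'$. The first line is repeated for every mode $m$. The second is repeated for every move $m\to m'$ of weight $\delta$ on $t$, with $e=19+\sigma\delta-m'\ge0$. The third is repeated for every mode $m''$ and every $\eta\in\{-1,0,1\}$.

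| Source | Label | Guard | Resets | Target |
|---|---|---|---|---|
| $\mathsf{init}$ | $\mathsf{start}$ | $y=m$ | $x,y$ | $s_0$ |
| $s$ | $t$ | $y=e\wedge z=e+m$ | $z$ | $\ell_t$ |
| $\ell_t$ | $\bullet$ | $y=19+\eta\wedge z=m''$ | $y$ | $s'$ |
| $s$ | $\mathsf{end}_r$ | $y=r+d_0\wedge z=r+d_0+\mathsf{done}\wedge\varphi(x)$ | $y$ | $f_r$ |
| $s$ | $\mathsf{end}_r$ | $y=r+d_1\wedge z=r+d_1+\mathsf{len}$ | $y$ | $f_r$ |
| $s$ | $\mathsf{end}_r$ | true | $y,z$ | $f_r$ |
| $f_r$ | $\mathsf{ok}$ | $y=0\wedge z=r+d_1+\mathsf{len}\wedge\varphi(x)$ | none | $\mathsf{stop}$ |
| $f_r$ | $\mathsf{ok}$ | $y=0\wedge z=0$ | none | $\mathsf{stop}$ |

This PTA is location-deterministic, so it suffices to compute its language.

A state $s$ is always entered with $y=0$ and $z$ equal to a mode $m$. The enabled edges labelled $t$ are exactly those of moves from $m$. After such an edge, $y-z=19+\sigma\delta-m'$. An edge labelled $\bullet$ then requires $\eta-m''=\sigma\delta-m'$. Since modes are multiples of $3$, this holds exactly for $(\eta,m'')=(\sigma\delta,m')$. The two edges therefore perform the move in $19+\sigma\delta$ time units, and no deadlock occurs in $\ell_t$.

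Let $\hat w$ be the path $w$ with $\bullet$ inserted after every letter. After reading $\mathsf{start}\,\hat w$ with total weight $\delta$, we have $x=19|w|+\sigma\delta$. The three edges labelled $\mathsf{end}_r$ behave as follows.

- The first requires mode $\mathsf{done}$. It always leads to a deadlock, because $r+d_0+\mathsf{done}$ is neither $0$ nor $r+d_1+\mathsf{len}$.
- The second requires mode $\mathsf{len}$. It leads to a deadlock exactly when $\varphi(19|w|+r+d_1)$ fails.
- The third is always enabled, and can always be followed by $\mathsf{ok}$.

As before, the infinite words and the words ending in $\mathsf{ok}$ do not depend on $p$. The only other words in the language are the $\mathsf{start}\,\hat w\,\mathsf{end}_r$ for which $(w,19|w|+r)$ is reported. By Lemma 4.3, the preserving values are
$$\{0\}\cup\{p:p>19(H+1)\}.$$
Integer delays suffice throughout, and we conclude as in part (1). ∎

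**Remark 4.4.** With one integer parameter, deadlocks are necessary for this result. The readable words of a U-PTA or an L-PTA depend monotonically on $p$. Their preservation is therefore decided by comparing $v$ with $v\pm1$, which is the test used in [ALM20] for deterministic automata.

### 4.3. Undecidability of the Robust Problems for U-PTA and L-PTA

**Theorem 4.5.** *Consider deadlock-free U-PTA, or deadlock-free L-PTA, with three clocks and two rational parameters, in continuous time. Language and trace preservation are $\Sigma^0_1$-complete, and their robust versions are $\Sigma^0_2$-complete. This remains true if both parameters are restricted to $[0,1]$.*

*Proof.* Let $\lhd$ stand for $\le$ in the U-PTA case and for $\ge$ in the L-PTA case. We use parameters $p,q$, the reference valuation $(p,q)=(0,1)$, and clocks $y,x_0,x_1$.

As in the L/U-PTA reduction of [ALM20], the reference language forces an equation between the parameters. Here the equation is $p+q=1$. It lets us measure an exact delay $p$ with one-sided guards, and hence simulate $\mathcal A_{p,1}$.

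**Forcing $p+q=1$.** From the initial location, add an edge with a fresh label and guard $y\lhd p$, which resets $y$ and leads to a new location. From there, add two edges to a sink, with distinct fresh labels. The first has guard $y\lhd q\wedge x_0=1$. The second has guard $y\le q\wedge x_0>1$ for U-PTA, and $y\ge q\wedge x_0<1$ for L-PTA.

For U-PTA, the two resulting words are readable exactly when $p+q\ge1$ and $p+q>1$, respectively. For L-PTA, the conditions are $p+q\le1$ and $p+q<1$. In both cases, this gadget has the same readable words as under $(0,1)$ exactly when $p+q=1$. We assume this equation from now on.

**Simulating $\mathcal A_{p,1}$.** The main locations are the pairs $(\ell,i)$, where $\ell$ is a state of $\mathcal D$ and $i\in\{0,1\}$. The initial location pairs the initial state of $\mathcal D$ with $0$. It has no incoming edge.

For each transition $\ell\xrightarrow{\gamma}\ell'$ of $\mathcal D$ and each $i$, write $x=x_i$ and $z=x_{1-i}$. Add a chain of four steps from $(\ell,i)$ to $(\ell',1-i)$, through three new locations. All its edges are labelled $\gamma$.

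1. The guard is $x=1$, and $z$ is reset.
2. The guard is $z\lhd q$, and $z$ is reset.
3. The guard is $z\lhd p\wedge x=2$, with no reset.
4. There are up to three parallel edges:
   - one with guard $y=2\wedge z<1$, resetting $x,y$;
   - if $\gamma$ is not closed, one with guard $y=2$, resetting $x,y$;
   - if $\gamma$ is launching, one with guard $y=2$, resetting $x,y,z$.

In parallel with each of the four steps, add two *escape edges* without resets, with guards $y=0\wedge x_0\ge1$ and $y=0\wedge x_1\ge1$. The resulting PTA is location-deterministic.

The clock values $(x,y)=(\theta,0)$ of $\mathcal A_{p,1}$ are represented by $x=\theta$ and $y=z=0$. If $\theta\ge1$, both automata can read every continuation, using E4 and the escape edges respectively.

Suppose that $\theta<1$. The escape edges are disabled at the start of the chain. Step 1 takes time $1-\theta>0$, so they remain disabled until the chain ends. The delays $e_2,e_3$ of steps 2 and 3 must satisfy
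$$e_2\lhd q,\qquad e_3\lhd p,\qquad e_2+e_3=1=p+q.$$
The unique solution is $e_2=q$, $e_3=p$. After step 3 we therefore have $z=p$ and $y=2-\theta$.

Step 4 takes time $\theta$, so $z=\theta+p$ when its guard is tested. Since $x$ and $z$ then exchange roles, its three edges have exactly the effects of E1, E2 and E3.

**Conclusion.** A word is readable in $\mathcal A_{p,1}$ exactly when the word obtained by repeating each letter four times is readable here. Outside the first gadget, every control word is a prefix of such a repeated control word of $\mathcal A_{p,1}$. After completion, the preserving set for both languages and traces is therefore
$$\{(p,1-p) : p\in[0,1]\cap\mathrm{Pres}(\mathcal A^\bot_{p,1},0)\}.$$
The result follows from equivalences (a) and (b) in the proof of Theorem 3.5. ∎

### 4.4. Undecidability for Deterministic PTA

The preceding reductions use several edges with the same source and label. With more parameters, this can be avoided.

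**Theorem 4.6.** *There is a constant $k$ such that all four preservation problems are undecidable for deterministic PTA with two clocks and $k$ parameters. The non-robust problems remain undecidable with integer parameters, in discrete or continuous time. With rational parameters and continuous time, all four problems remain undecidable when only one clock is parametric.*

We reduce from Hilbert's tenth problem. Divisibility tests with two clocks go back to [AHV93], and defining multiplication through common multiples goes back to Robinson [Rob49]. The closest earlier use of Hilbert's tenth problem for PTA is by André, Arcile and Lefaucheux, for execution-time opacity [AAL24].

*Proof.* We consider systems of equations over the positive integers, with a distinguished variable $u$ whose value is $1$. There are two kinds of equations:

- *sums* $a_1+\dots+a_j=c$, where variables may repeat;
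- *products* $c=ab$, where $a+u=b$ is also an equation of the system.

Every recursively enumerable set of positive integers is the projection of the positive integer solutions of a polynomial equation [Mat93]. Such an equation can be turned into a system of our form by naming its subterms and using
$$(a+b)(a+b+1)=a(a+1)+b(b+1)+2ab.$$
Fix an undecidable recursively enumerable set, and specify the input by a sum $u+\dots+u$. Solvability is then undecidable for systems with a fixed number of variables.

**The automaton.** Each variable, including $u$, becomes a parameter. The reference valuation is $\mathbf 0$. Every edge has its own label, so the PTA is deterministic.

From the initial location, one unguarded edge resetting $x$ and $y$ enters each of the gadgets below. To *wait $a$* is to take an edge with guard $y=a$ that resets $y$. An *alarm* is an edge to a sink.

- **G1.** For each ordered pair of distinct parameters $a,b$, there is an alarm with guard $y=0\wedge y=a\wedge y<b$.
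- **G2.** For each sum, wait $a_1,\dots,a_j$ in turn. Then there are two alarms, with guards $y=0\wedge x<c$ and $y=0\wedge x>c$.
- **G3.** For a pair $(a,c)$, there is a loop waiting $a$, and an alarm with guard $0<y<a\wedge x=c$. We include this gadget for $(u,c)$, for every variable $c$. We also include it for $(a,c)$ and $(b,c)$, for every product $c=ab$.
- **G4.** For each product $c=ab$, wait $a$ and then $b$. The location reached has one loop waiting $a$, one loop waiting $b$, and an alarm with guard $y=0\wedge y<c\wedge x=c$.

Every control word without an alarm is readable under every valuation. Under $\mathbf 0$, no alarm can be taken. After completion, the preserving valuations are therefore exactly those under which no alarm can be taken.

**Correctness.** Let $v\ne\mathbf 0$ be such a valuation. By G1, all parameters are positive. The conditions for taking the alarms are homogeneous in the parameters, so we may measure all values in units of $v(u)$.

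The alarm of G3 can be taken exactly when $ia<c<(i+1)a$ for some $i\in\mathbb N$, that is, when $c$ is not an integer multiple of $a$. Hence all values are positive integers. By G2, all sums hold.

For a product, $a$ and $b=a+1$ are coprime, so G3 gives $c=h\,ab$ for some integer $h\ge1$. The alarm of G4 can be taken exactly when
$$c=ia+jb\qquad\text{for some integers }i,j\ge1.$$
If $h\ge2$, this holds with $i=b$ and $j=(h-1)a$. If $h=1$, it is impossible: $b$ would divide $i$, giving $ia+jb>ab$. Thus $c=ab$.

The same characterisations show that every positive multiple of a solution avoids all alarms. So the preserving set consists of $\mathbf 0$ and the positive rational multiples of the solutions. If the system is unsolvable, this set is $\{\mathbf 0\}$. Otherwise it contains a nonzero integer valuation and the whole segment joining it to $\mathbf 0$. With integer parameters, integer delays suffice in every gadget.

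**One parametric clock.** For each parameter $c$, add a parameter $\bar c$ with reference value $1$. Add a gadget that waits $c$ and then $\bar c$, followed by alarms with guards $y=0\wedge x<1$ and $y=0\wedge x>1$. This forces $c+\bar c=1$.

Each gadget of type G2, G3 or G4 compares $x$ with a single parameter $c$. Insert a wait of $\bar c$ just after its entry edge, and compare $x$ with $1$ instead of $c$. When $c+\bar c=1$, the conditions for taking its alarms are unchanged.

Now only $y$ is parametric. The preserving valuations are the pairs $(v,\mathbf 1-v)$, where $v\le\mathbf 1$ belongs to the previous preserving set. They again contain a nontrivial segment from the reference valuation if the system is solvable, and reduce to the reference valuation otherwise. ∎

In a *parametric event-recording automaton* [AL18], each label has its own clock, which is reset exactly on the edges carrying that label.

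**Corollary 4.7.** *All four preservation problems are undecidable for deterministic parametric event-recording automata.*

*Proof.* In the gadgets above, split each location according to the last edge taken. Replace $y$ by the clock of that edge's label. Replace $x$ by the clock of the label of the gadget's entry edge. These clocks have the same values as $y$ and $x$ whenever a guard is tested, so the readable words are unchanged. The automaton remains deterministic, and Lemma 2.3 applies to its completion. ∎

## 5. Conclusion and Perspectives

The preservation problems are decidable with one clock, and become undecidable as soon as a second, non-parametric clock is added. The table summarises our results for continuous time and rational parameters.

| Class | Language | Trace | Robust versions | Theorems |
|---|---|---|---|---|
| 1 clock | decidable | decidable | decidable | 4.1 |
| 2 clocks (1 parametric), 1 parameter | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete | 3.1, 3.5 |
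| U-PTA or L-PTA, 1 parameter | $\Sigma^0_1$-complete with 2 clocks | $\Sigma^0_1$-complete with 3 clocks | open | 4.2 |
| U-PTA or L-PTA, 3 clocks, 2 parameters | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete | 4.5 |
| Deterministic, 2 clocks (1 parametric), sufficiently many parameters | undecidable | undecidable | undecidable | 4.6 |

**Future Works.** We have not determined the least number of parameters in Theorem 4.6. In particular, deterministic PTA with one parameter remain open, as do deterministic PTA with integer parameters and one parametric clock. For U-PTA and L-PTA with one parameter, we leave open the robust problems, and trace preservation with two clocks.

## References

- [AAL24] É. André, J. Arcile, E. Lefaucheux. Execution-time opacity problems in one-clock parametric timed automata. *FSTTCS*, 2024.
- [ABHT20] S. Almagor, U. Boker, P. Hofman, P. Totzke. Parametrized universality problems for one-counter nets. *CONCUR*, 2020.
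- [ABK22] S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *Information and Computation* 282, 2022.
- [AD94] R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.
- [AHV93] R. Alur, T. A. Henzinger, M. Y. Vardi. Parametric real-time reasoning. *STOC*, 1993.
- [AL18] É. André, S.-W. Lin. The language preservation problem is undecidable for parametric event-recording automata. *Information Processing Letters* 136, 2018.
- [ALM20] É. André, D. Lime, N. Markey. Language preservation problems in parametric timed automata. *Logical Methods in Computer Science* 16(1:5), 2020. arXiv:1807.07091.
- [ALR18] É. André, D. Lime, M. Ramparison. TCTL model checking lower/upper-bound parametric timed automata without invariants. *FORMATS*, 2018.
- [AM15] É. André, N. Markey. Language preservation problems in parametric timed automata. *FORMATS*, 2015.
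- [BBLS15] N. Beneš, P. Bezděk, K. G. Larsen, J. Srba. Language emptiness of continuous-time parametric timed automata. *ICALP*, 2015.
- [BO14] D. Bundala, J. Ouaknine. Advances in parametric real-time reasoning. *MFCS*, 2014.
- [GH21] S. Göller, M. Hilaire. Reachability in two-parametric timed automata with one parameter is EXPSPACE-complete. *STACS*, 2021.
- [HRSV02] T. Hune, J. Romijn, M. Stoelinga, F. Vaandrager. Linear parametric model checking of timed automata. *Journal of Logic and Algebraic Programming* 52–53, 2002.
- [LMS04] F. Laroussinie, N. Markey, Ph. Schnoebelen. Model checking timed automata with one or two clocks. *CONCUR*, 2004.
- [Mat93] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
- [Mil00] J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. *HSCC*, 2000.
- [Min67] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
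- [MS72] A. R. Meyer, L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*, 1972.
- [Rob49] J. Robinson. Definability and decision problems in arithmetic. *Journal of Symbolic Logic* 14(2), 1949.
- [Soa87] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
- [TW26] H. Tan, X. Wang. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773, 2026.
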